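# ASYMPTOTICALLY BEST USE OF SUBEXPONENTIALLY MANY FUNCTION VALUES IN MAXIMIZING A NONDECREASING SUBMODULAR FUNCTION

Claude

*Autonomous unpublished manuscript*

Let $z$ be a nondecreasing submodular function on the subsets of an $n$-element set, with $z(\emptyset)=0$. We ask what fraction of $\max\{z(S):|S|\le K\}$ can be guaranteed with $Q$ values of $z$, other computation being free. Nemhauser and Wolsey gave the answer for fixed $K$.

We treat all $K\le c_0n$, where $c_0<\frac12$ is fixed, and all $Q$ with $\ln n\ll\ln Q\ll n$. With $c=K/n$, we determine the amount by which the best guarantee exceeds $1-(1-c)^{1/c}$, up to a factor $1+o(1)$. The guarantee is attained by a deterministic algorithm, and the matching bound holds for randomized algorithms. For the same range of $Q$, the best guarantee that holds for every $K\le n$ is

$$1-\frac1e+(C^*+o(1))\sqrt{\frac{\ln Q}{n}},$$

where $C^*\approx0.62$ is an explicit constant.

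## 1. Introduction

Let $N=\{1,\dots,n\}$, and for a set function $z$ write $\rho_i(S)=z(S\cup\{i\})-z(S)$. The function is *nondecreasing and submodular* when $\rho_i(S)\ge\rho_i(T)\ge0$ for all $S\subseteq T$ and $i\notin T$. For such a function, with $z(\emptyset)=0$ and $z\not\equiv0$, we study the problem

$$Z=\max\{z(S):S\subseteq N,\ |S|\le K\}.$$

An algorithm learns about $z$ only by requesting function values, at sets of any size. Its *performance* is the infimum over $z$ of the expected value of its solution divided by $Z$. Let $J(n,K,Q)$ be the supremum of the performance over all algorithms, randomized or not, that request at most $Q$ values. Throughout,

$$c=K/n,\qquad L=\ln Q,\qquad r=L/n,\qquad \lambda=K^2/n .$$

Nemhauser and Wolsey [9] proved that for fixed $K$ the best performance with $O(n^{q+1})$ values is

$$\alpha_K^q=1-\frac{K-q}{K}\Big(1-\frac1{K-q}\Big)^{K-q}.$$

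It is attained by the partial enumeration algorithm of [10]. They deduced that polynomially many values cannot improve on $1-1/e$ when $K$ is part of the input. Their argument keeps $K$ below $\sqrt n$, and they left the case of $K$ linear in $n$ open.

The leading term in that case has since been found. Filmus, Schwartz and Smal [4] show that the measured continuous greedy algorithm of [3] attains $1-(1-c)^{1/c}$. Using the symmetry gap of Vondrák [13], they show that a fixed improvement takes exponentially many values when $1/c$ is an integer. For other densities, see Feldman and Kuhnle [2], as reported in [5, §2.1].

Less is known about how performance grows with $Q$. Li, Liu and Vondrák [6] show that $1-1/e+\Omega(n^{-1/4})$ takes exponentially many values. Pedramfar and Aggarwal [11] prove that an improvement of $\epsilon$ takes $\exp(\Omega(\epsilon^2n))$ queries in a continuous version of the problem. For the worst $K$, a bound $1-1/e+O(\sqrt r)$ can also be extracted from the functions of [9]. On the algorithmic side, the better of the two guarantees above exceeds $1-1/e$ by only order $\sqrt{r/\ln n}$ for the worst $K$.

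We determine the trade-off asymptotically. Put $h(t)=t\ln t-t+1$ and

$$I(x,y)=\sum_{k=1}^4v_k\,h(u_k/v_k),$$

where $u=(y,\ c-y,\ x-y,\ 1-c-x+y)$ and $v=(cx,\ c(1-x),\ (1-c)x,\ (1-c)(1-x))$. This is the mutual information of two events of probabilities $c$ and $x$ whose intersection has probability $y$. Let $y_r(x)$ be the largest $y\in[cx,\min(c,x)]$ with $I(x,y)\le r$, and define

$$T(c,r)=\int_0^c\frac{dx}{c-y_r(x)},\qquad \alpha(c,r)=1-e^{-T(c,r)} .$$

In particular $\alpha(c,0)=1-(1-c)^{1/c}$.

In §2 we describe an algorithm that eliminates candidates for the optimal set. The probabilistic part of its analysis is in an Appendix. §3 gives a family of functions that extends the construction of [9].

The main results are in §4. For $c\le c_0<\frac12$ and $\ln n\ll L\ll n$ we prove

$$J(n,K,Q)-\alpha(c,0)=(1+o(1))\,[\alpha(c,r)-\alpha(c,0)].$$

For $K$ linear in $n$ in this range, the right side is $(\gamma(c)+o(1))\sqrt r$, with $\gamma$ given in closed form. We then minimize over all $K\le n$ and obtain the expansion stated in the abstract. §5 discusses the limits of these results.

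## 2. The elimination algorithm

We identify a set with its indicator vector. Let $\mathcal C$ be a nonempty family of $K$-subsets of $N$, and let $\pi$ be the uniform distribution on it. Define the compact convex set

$$\mathcal P=\Big\{\sum_{M\in\mathcal C}\mu(M)\,M:\ \mu\text{ a probability distribution},\ \mu\le Q\pi\Big\}\subseteq[0,1]^N .$$

It contains the mean of every subfamily of $\pi$-measure at least $1/Q$.

A *plan* of length $\tau$ for $\mathcal C$ is a rule that, for $u=0,\dots,\tau-1$, chooses $p_u\in\mathcal P$ as a function of $i_0,\dots,i_{u-1}$. The element $i_u$ is then drawn from the distribution $p_u/K$. Let $S_u=\{i_0,\dots,i_{u-1}\}$. The *overflow* of the plan is $\mathbb E(|S_\tau|-K)_+$.

A plan does not involve $z$. A long plan can have small overflow only if many draws repeat earlier ones. Profiting from repetitions is the idea of measured continuous greedy [3]. Here we also steer $p_u$ toward the elements already drawn.

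Suppose every $\mathcal C$ has a plan of length $\tau$ with overflow at most $\Delta$. The algorithm does the following for each target $v=(1-1/n)^tz(N)$, $t=0,\dots,\lceil n\ln n\rceil$.

*Initialization.* Let $\mathcal C$ consist of all $K$-sets, and put $v'=(1-1/n)v$.

*Round.* If $\mathcal C$ is empty, abandon this target. Otherwise take the plan for $\mathcal C$ and perform steps $u=0,\dots,\tau-1$.

*Step $u$.* Evaluate $z(S_u)$ and all $\rho_i(S_u)$. If $z(S_u)+\sum_ip_u(i)\rho_i(S_u)<v'$, delete from $\mathcal C$ every $M$ with

$$z(S_u)+\sum_{i\in M}\rho_i(S_u)<v\tag{2.1}$$

and begin a new round. Otherwise choose $i_u$ in the support of $p_u$ to minimize $\Phi_{u+1}$, where

$$\Phi_u=(1-1/K)^{\tau-u}\,(v'-z(S_u))+\frac{v'}K\,\mathbb E\big[(|S_\tau|-K)_+\mid i_0,\dots,i_{u-1}\big].$$

*Solution.* When a round is completed, record $S_\tau$ and pass to the next target. If $|S_\tau|>K$, record instead $K$ of its elements chosen greedily. At the end output the best recorded set.

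The deletion step follows the pattern of the halving algorithm [7].

**LEMMA 2.1.** *The algorithm is deterministic, uses $O(\tau Qn^4\ln n)$ function values, and has performance at least $1-e^{-\tau/K}-\Delta/K-2/n$.*

PROOF. Suppose a round is interrupted, and let $\mu\le Q\pi$ have mean $p_u$. The left side of (2.1) is nonnegative and has $\mu$-mean below $(1-1/n)v$. So the deleted sets have $\mu$-measure at least $1/n$ and $\pi$-measure at least $1/(nQ)$. Each target therefore takes $O(n^2Q)$ rounds, which gives the count.

Some target satisfies $(1-1/n)Z\le v\le Z$. The left side of (2.1) is at least $z(M)$ by submodularity and monotonicity [10]. Hence an optimal $K$-set is never deleted for this target, and some round is completed.

In that round, a draw from $p_u/K$ would give $\mathbb E[v'-z(S_{u+1})]\le(1-1/K)(v'-z(S_u))$. Thus $\Phi_{u+1}\le\Phi_u$. With $\beta=1-e^{-\tau/K}-\Delta/K\le1$, the inequality $\Phi_\tau\le\Phi_0$ gives

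$$z(S_\tau)\ge v'\big(\beta+(|S_\tau|-K)_+/K\big).$$

If $|S_\tau|>K$, greedy selection retains at least the fraction $K/|S_\tau|$ of this value, because its increments are nonincreasing. In either case the recorded set has value at least $\beta v'$. ∎

We next describe the length to aim for. Fix $c_0<\frac12$ and put

$$T_0=T(c,0)=-\frac{\ln(1-c)}c\in[1,2\ln2],\qquad D=K\,(T(c,r)-T_0).$$

Consider a sequence of triples $(n,K,Q)$ with $n\to\infty$, $c\le c_0$, $L/\ln n\to\infty$ and $L/n\to0$. Let $m>\lambda$ solve $m\ln(m/\lambda)=L$. Call the sequence *regular* if one of the following holds.

- *Case 1.* $L/\lambda\to0$.
- *Case 2.* $L/\lambda\to\ell\in(0,\infty)$.
- *Case 3.* $L/\lambda\to\infty$ and $m/K\to0$.
- *Case 4.* $L/\lambda\to\infty$ and $m/K\to\zeta\in(0,\infty]$.

Every such sequence has a regular subsequence. In Cases 2–4, $c\to0$.

Let $\varphi_\ell(x)$ be the solution $\varphi\ge x$ of $x\,h(\varphi/x)=\ell$. It is increasing in $\ell$ and in $x$, and homogeneous of degree one in $(\ell,x)$.

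Mutual information is convex in the channel, so $I$ is convex in $(x,y)$. Hence $y_r(x)$ is concave in $(x,r)$. It is nondecreasing in $x$, since it is largest at $x=1$.

**LEMMA 2.2.** *Along a regular sequence the following hold.*

1. *In Case 1, $\displaystyle D\sim K\int_0^c\frac{\sqrt{2rc(1-c)x(1-x)}}{c^2(1-x)^2}\,dx=\Theta(\sqrt{L\lambda})$.*
2. *In Case 2, $D\sim\lambda\int_0^1(\varphi_\ell(x)-x)\,dx$ and $KT_0-K\sim\lambda/2$.*
3. *In Case 3, $D\sim m$ and $KT_0-K=o(m)$.*
4. *In Case 4, $\alpha(c,r)\to1-(1-\min(\zeta,1))/e$.*

*In Cases 1–3 we have $D\to\infty$ and $D=o(K)$, so $\alpha(c,r)-\alpha(c,0)\sim e^{-T_0}D/K$.*

PROOF. Each $u_k$ differs from $v_k$ by $\pm(y-cx)$. If $y-cx=o(cx)$ and $x$ stays away from $1$, then

$$I(x,y)\sim\frac{(y-cx)^2}{2c(1-c)x(1-x)}.\tag{2.2}$$

In Case 1 this determines $y_r(x)-cx$ asymptotically on $[\delta c,c]$, for any fixed $\delta>0$.

In the other cases let $x=\xi c$ with $\delta\le\xi\le3$, and let $y=a/n\ge cx$. Since $h(t)\le(t-1)^2$,

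$$nI(x,y)=\xi\lambda\,h(a/\xi\lambda)+O(a^2/K).$$

Consequently, uniformly in $\xi$,

$$ny_r(\xi c)\sim\lambda\varphi_\ell(\xi)\ \text{ in Case 2},\qquad ny_r(\xi c)\sim\min(m,\xi K,K)\ \text{ in Cases 3 and 4}.\tag{2.3}$$

Substitute these estimates in the integral for $T$ and let $\delta\to0$. The interval $[0,\delta c]$ carries an $O(\delta)$ fraction of $T-T_0$, because $y_r(x)-cx$ is concave and nonnegative. When $\zeta\ge1$, Fatou's lemma gives $T\to\infty$. Finally, in Case 3 we have $m\to\infty$ because $L\le m\ln n$. ∎

These asymptotic values are unchanged when $L$ is multiplied by $1+o(1)$.

**THEOREM 2.1.** *Fix a regular sequence and $\delta\in(0,1)$. In Cases 1–3, every $\mathcal C$ has a plan of length $\lfloor KT_0+(1-\delta)D\rfloor$ with overflow $o(D)$. In Case 4, if $K\to\infty$ and $0<\zeta'<\min(\zeta,1)$, every $\mathcal C$ has a plan of length $K+\lfloor-K\ln(1-\zeta')\rfloor$ with overflow $o(K)$. The bounds are uniform in $\mathcal C$.*

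The proof occupies the Appendix. Its difficulty is that $\mathcal C$ is arbitrary, so we cannot assume that a typical set overlaps its members as it overlaps random $K$-sets.

## 3. Submodular functions with a prescribed hidden region

As in [9], we fix a $K$-set $M$ and let the value of $S$ depend only on $a=|S\cap M|$ and $w=|S\setminus M|$. The new feature is that the overlap at which $M$ becomes visible can be prescribed as a function of $|S|$.

A *profile* is an integer sequence $0=j_0,j_1,\dots$ such that

$$j_{s+1}-j_s\in\{0,1\},\qquad j_s\le K-1,\qquad j_{s+2}\le j_s+1\ \text{ whenever }j_s<s .$$

Put

$$\psi_s=\prod_{t<s}\Big(1-\frac1{K-j_t}\Big),\qquad \sigma_s=\psi_s-\psi_{s+1}=\frac{\psi_s}{K-j_s}.$$

The difference $s-j_s$ increases to infinity in steps of $0$ or $1$. Let $s(w)$ be the last $s$ with $s-j_s=w$, and let $a_w=j_{s(w)}$. Define $z_M(S)=1-R(a,w)$, where

$$R(a,w)=\begin{cases}\psi_{a+w},&a\le a_w,\\ (K-a)\,\sigma_{s(w)},&a\ge a_w.\end{cases}\tag{3.1}$$

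Only three facts about $z_M$ are needed later.

PROPERTY 1: $z_M$ is nondecreasing and submodular.

PROPERTY 2: $z_M(\emptyset)=0$, and $z_M(M)=1$ is the maximum of $z_M$.

PROPERTY 3: If $|S|=s\ge1$ and $|S\cap M|\le j_{s-1}+1$, then $z_M(S)=1-\psi_s$.

For example, $K=3$ and the profile $0,0,0,1,1,2,2,\dots$ give the function $v_1^3/27$ of [9].

**THEOREM 3.1.** *Properties 1–3 hold for every profile.*

PROOF. We have $\sigma_{s+1}=\sigma_s$ if $j_{s+1}=j_s+1$, and $\sigma_{s+1}=\sigma_s(1-1/(K-j_s))$ otherwise. So $\sigma$ is nonincreasing and is constant on $\{s:s-j_s=w\}$. Moreover

$$\sigma_{s(w+1)}=\sigma_{s(w)}\frac{K-a_w-1}{K-a_w},\qquad a_w\le a_{w+1}\le a_w+1,\tag{3.2}$$

where the last inequality is the third condition on a profile. The two expressions in (3.1) therefore agree for $a_{w-1}\le a\le a_w+1$, with $a_{-1}=0$.

Property 2 is immediate. Under the hypothesis of Property 3 we have $(s-1)-j_{s-1}\le w$. Hence $s-1\le s(w)$ and $a\le a_w+1$, which proves that property.

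The increment of $z_M$ from a new element of $M$ is $\sigma_{\min(a+w,\,s(w))}$. It is nonnegative and nonincreasing in both $a$ and $w$.

The increment from a new element outside $M$ is $\sigma_{a+w}$ for $a\le a_w$, and $(K-a)\sigma_{s(w)}/(K-a_w)$ for $a\ge a_w$. It is nonnegative. It is nonincreasing in $a$, since this is the mixed inequality just verified. It remains to replace $w$ by $w+1$. If $a\le a_w$, the increment becomes $\sigma_{a+w+1}\le\sigma_{a+w}$. Otherwise $a\ge a_{w+1}$, and (3.2) gives $\sigma_{s(w+1)}/(K-a_{w+1})\le\sigma_{s(w)}/(K-a_w)$. ∎

## 4. Best performance for a specified number of function values

Let $P(s,a)=\binom Ka\binom{n-K}{s-a}/\binom ns$. This is the probability that a random $K$-set meets a given $s$-set in exactly $a$ elements. For feasible $(s,a)$, the usual entropy bounds for binomial coefficients give

$$(n+1)^{-2}e^{-nI(s/n,a/n)}\le P(s,a)\le(n+1)\,e^{-nI(s/n,a/n)}.\tag{4.1}$$

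**LEMMA 4.1.** *For all $n,K,Q$ and every profile,*

$$J(n,K,Q)\le1-\psi_K+(Q+1)\max_{1\le s\le n}\ \sum_{a>j_{s-1}+1}P(s,a).$$

PROOF. Fix the random choices of the algorithm and run it on the nondecreasing submodular function $1-\psi_{|S|}$. It names at most $Q+1$ sets, counting its solution. Now choose $M$ uniformly. If Property 3 applies to all the nonempty sets named, the run on $z_M$ is the same, and its solution has value at most $1-\psi_K$. The last term bounds the probability of the contrary event. Average over the random choices. ∎

For fixed $K$, take $j_s=\min(s,q)$ for $s<K$, and then let $j_s$ rise at every second step until it reaches $K-1$. The lemma gives $\alpha_K^q+O(Q/n^{q+2})$, which recovers the bound of [9]. For growing $K$ we use a curved profile.

**LEMMA 4.2.** *Along a regular sequence, $J(n,K,Q)\le\alpha(c,r)+o(\alpha(c,r)-\alpha(c,0))$.*

PROOF. Let $L'=L+4\ln(n+1)\sim L$. Put $f(s)=ny_{L'/n}(s/n)$ for $s\le n$, and $f(s)=K$ for $s>n$. Define

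$$F(s)=\max_{t\ge s}\,[f(t)-(t-s)/2],\qquad j_s=\min(s,\lfloor F(s)\rfloor,K-1).$$

Let $s_1$ maximize the concave function $f(t)-t/2$. Then $F$ has slope $\frac12$ before $s_1$ and equals $f$ after it. All its slopes lie in $[0,\frac12]$, so $j$ is a profile.

Since $f(s)\le\min(s,F(s-1)+\frac12,K)$, every integer $a>j_{s-1}+1$ exceeds $f(s)$. By (4.1), the last term in Lemma 4.1 is at most $2/n^2$. It remains to estimate $\psi_K$.

In Cases 1–3 let $d(s)=ny_r(s/n)-cs$. The definition of $D$ gives $D\ge K^{-1}\int_0^Kd(s)\,ds$, so $d\le2D$ on $[0,K]$ by concavity. Concavity in $r$ gives $f(s)-cs\le(L'/L)\,d(s)$. Thus $f(K)<K/2$ for large $n$, which forces $s_1<K$.

Next, $f(s_1)\ge s_1/2$ gives $(\frac12-c_0)s_1=O(D)$. We have $j_s\le s_1$ before $s_1$ and $j_s\le f(s)$ after it. Therefore

$$-\ln\psi_K\le\int_0^K\frac{ds}{K-f(s)}+O\Big(\frac1K+\frac{D^2}{K^2}\Big)\le T_0+(1+o(1))\frac DK ,$$

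and Lemma 2.2 gives the claim.

In Case 4 there is nothing to prove if $\zeta\ge1$. If $\zeta<1$, then $K\to\infty$, and (2.3) gives $f(t)\le(\zeta+o(1))K$ for $t\le3K$. Values $t>3K$ do not affect $F$ on $[0,K]$. Hence $j_s\le\min(s,(\zeta+o(1))K)$ there, and $\psi_K\ge(1-\zeta)/e-o(1)$. ∎

**THEOREM 4.1.** *For every $c_0<\frac12$ and $\delta>0$ there is a constant $A$ with the following property. If $1\le K\le c_0n$ and $A\ln n\le\ln Q\le n/A$, then*

$$|J(n,K,Q)-\alpha(c,r)|\le\delta\,[\alpha(c,r)-\alpha(c,0)].$$

*The lower bound on $J$ is attained by a deterministic algorithm.*

PROOF. If not, counterexamples for $A=1,2,\dots$ contain a regular sequence. Lemma 4.2 gives the upper bound along it.

For the lower bound, apply Theorem 2.1 and Lemma 2.1 with $Q/n^6$ in place of $Q$. This multiplies $L$ by $1-o(1)$, and for large $n$ the algorithm uses at most $Q$ values. In Cases 1–3, for any fixed $\delta'>0$, its performance is at least

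$$\alpha(c,0)+(1-\delta'-o(1))\,e^{-T_0}D/K .$$

In Case 4 with $K\to\infty$, it is at least $1-(1-\zeta')/e-o(1)$ for any $\zeta'<\min(\zeta,1)$. On a subsequence with $K$ bounded, we have $Q\ge n^K$ eventually, and enumeration is exact. By Lemma 2.2, each case contradicts the choice of the sequence. ∎

Evaluating the integral in Lemma 2.2(1) gives the following statement. It covers every fixed density below $\frac12$.

**COROLLARY 4.1.** *If $c\le c_0<\frac12$, $\ln Q/\ln n\to\infty$ and $\ln Q=o(K^2/n)$, then*

$$J(n,K,Q)=1-(1-c)^{1/c}+(1+o(1))\,\gamma(c)\sqrt{\frac{\ln Q}n},$$

*where*

$$\gamma(c)=2\sqrt2\,(1-c)^{1/c}\ \frac{\sqrt c-\sqrt{1-c}\,\arcsin\sqrt c}{c^{3/2}} .$$

We now let $K$ be part of the input, with no restriction on its size.

**THEOREM 4.2.** *If $\ln Q/\ln n\to\infty$ and $\ln Q=o(n)$, then*

$$\min_{1\le K\le n}J(n,K,Q)=1-\frac1e+(C^*+o(1))\sqrt{\frac{\ln Q}n},\qquad C^*=\frac1e\,\inf_{\ell>0}\ \frac1{\sqrt\ell}\int_0^1\varphi_\ell(x)\,dx .$$

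PROOF. If $K>n/4$, adding elements of no value shows that $J(n,K,Q)\ge J(4K,K,Q)$. The right side tends to $1-(3/4)^4>1-1/e$. So we may assume $K\le n/4$.

Since $\alpha(c,0)\ge1-1/e$, Theorem 4.1 shows that $J-(1-1/e)$ is asymptotic to $B=\alpha(c,r)-(1-1/e)$. Note that $\sqrt r=c\sqrt{L/\lambda}$. Along a regular sequence, Lemma 2.2 gives the following.

- In Case 1, $B=\Omega(c)$, so $B/\sqrt r\to\infty$.
- In Case 2, $B/\sqrt r\to e^{-1}\ell^{-1/2}\int_0^1\varphi_\ell$.
- In Case 3, $B/\sqrt r\sim m/(e\sqrt{L\lambda})\to\infty$.
- In Case 4, $B$ has a positive limit.

Every $\ell>0$ is realized by $K=\lceil\sqrt{nL/\ell}\,\rceil$. ∎

The inequality $\varphi_\ell(x)\ge\sqrt{2\ell x}$ shows that $C^*>0$. Numerical evaluation gives $C^*\approx0.62$, near $\ell=2$. The hardest cardinality is thus about $\sqrt{(n\ln Q)/2}$.

## 5. Discussion

Our results count function values only. The elimination algorithm stores exponentially many candidates, and we do not know whether its performance can be attained in time polynomial in $n$ and $Q$.

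Theorem 4.1 applies to $Q=n^d$, with a relative error that tends to zero as $d$ grows. It does not separate consecutive small degrees, as [9] does for fixed $K$.

At the other end, fix $c<\frac12$. The theorem shows that performance $1-(1-c)^{1/c}+\epsilon$ requires, and can be attained with, $\exp[(1+o(1))\,\epsilon^2n/\gamma(c)^2]$ values, where first $n\to\infty$ and then $\epsilon\to0$. We have not found the exact exponent for fixed $\epsilon$.

The restriction $c_0<\frac12$ comes from the slope condition on a profile, which is used to prove submodularity. We make no claim about the second-order term for $c\ge\frac12$.

## Appendix

We prove Theorem 2.1. Fix a small $\delta>0$. A plan can be shortened without increasing its overflow. So in Cases 1–3 it suffices to reach length $KT_0+(1-C\delta)D$ with $C$ independent of $\delta$. Constants in $O(\cdot)$ may depend on $\delta$.

Operations on vectors are coordinatewise, scalars stand for constant vectors, and $\|\cdot\|$ is the Euclidean norm. "Whp" means with probability $1-o(1)$. All estimates are uniform in $\mathcal C$ and in the step $u$.

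Draw $u$ is a *repeat* if $i_u\in S_u$. This has conditional probability $\langle p_u,S_u\rangle/K$. If these probabilities sum to at least $R\to\infty$ whp, then whp there are at least $(1-o(1))R$ repeats. To see this, stop when the sum reaches $R$ and apply Chebyshev's inequality to the compensated count, whose variance is at most $R+1$.

The first lemma is a standard change of measure. The second is a form of the planting argument (compare [1]).

**LEMMA A.1.** *For each $\omega\in\mathcal C^k$, let $\xi_s(\omega)$ be a finite adapted sequence with $\mathbb E[e^{\xi_s(\omega)}\mid\text{past}]\le e^{w_s(\omega)}$, where $w_s(\omega)$ is determined by the past. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le1$ such that, simultaneously for all distributions $\mu\le Q^k\pi^k$,*

$$\mathbb E_{\omega\sim\mu}\sum_s\xi_s(\omega)\le kL+\Gamma+\mathbb E_{\omega\sim\mu}\sum_sw_s(\omega).$$

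PROOF. Take $\Gamma=\mathbb E_{\omega\sim\pi^k}\exp\sum_s(\xi_s-w_s)$. By Jensen's inequality, $\mathbb E_\mu\sum_s(\xi_s-w_s)\le\ln(Q^k\Gamma)\le kL+\Gamma$. ∎

If $\xi_s$ has conditional mean zero and $|\xi_s|\le1$, we may take $w_s$ to be its conditional variance.

**LEMMA A.2.** *Let $M\sim\pi$, and given $M$ let $S$ be uniform among the $s$-sets that meet $M$ in $a$ elements. With probability at least $1-1/n$, the family $\mathcal C_S=\{M'\in\mathcal C:|M'\cap S|=a\}$ has measure at least $P(s,a)/n$.*

PROOF. A given $S$ has probability $\pi(\mathcal C_S)/\big(P(s,a)\binom ns\big)$. Sum over the exceptional sets. ∎

**LEMMA A.3.** *In Cases 1 and 2, suppose some $p\in\mathcal P$ has $\|p-c\|^2\ge32D$. Then the constant plan $p$ of length $\tau=\lfloor KT_0+D\rfloor$ has overflow $o(D)$.*

PROOF. Write $W=\|p-c\|^2$. For large $n$ we have $K\le\tau\le2K$, and $y\mapsto(1-y/K)^\tau$ has second derivative at least $\frac18$ on $[0,1]$. Hence

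$$\mathbb E|S_\tau|\le n-n(1-1/n)^\tau-W/16\le K+D+O(1)-W/16\le K-W/40 .$$

Resampling one draw changes $|S_\tau|$ by at most one, and only if the old or the new draw coincides with another draw. That event has probability at most $2\tau\|p\|^2/K^2$. By the Efron–Stein inequality, $\operatorname{Var}|S_\tau|\le4\|p\|^2=4(\lambda+W)$.

Since $(x-b)_+\le x^2/(4b)$ for $b>0$, the overflow is $O(1+\lambda/D)$. This is $o(D)$ because $D^2/\lambda=\Theta(L)$. ∎

In Cases 1 and 2 we may therefore assume

$$\|p-c\|^2=O(D)\quad\text{and}\quad\|p\|^2=O(\lambda)\qquad\text{for all }p\in\mathcal P.\tag{A.1}$$

### Case 1

Put $\eta=D/\lambda\to0$, so that $L=\Theta(\eta D)$. Let $KT_0\le\tau\le KT_0+D$. Define the vectors

$$X_u=1-S_u,\qquad q_u=\prod_{s<u}(1-p_s/K),\qquad V_u=1-X_u/q_u,$$

and the scalars

$$\bar q_u=(1-1/n)^u,\qquad x_u=1-\bar q_u,\qquad g_u=n\sqrt{2rc(1-c)x_u(1-x_u)} .$$

Then $g_u=O(D)$, and $g_u=\Theta(D)$ for $u\ge\delta K$. The entries of $q_u$ are bounded away from zero. The process $V_u$ is a martingale with bounded entries. Its increments are $(X_u/q_{u+1})(e_{i_u}-p_u/K)$, where $e_i$ is the $i$th unit vector.

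*The plan* chooses $p_u\in\mathcal P$ to maximize $\langle p-c,V_u\rangle$. Call the maximum $H_u$, and put $G_u=\langle p_u-c,\,q_u-X_u\rangle$.

**(a)** *For $u\ge\delta K$, whp $\bar q_uH_u\ge(1-2\delta)g_u$.*

Take $M\sim\pi$ and put $p'=(1-\beta)c+\beta M$. Make $u$ independent draws $i'_s$ from $p'/K$, and define $S',X',q',V'$ from them as above. The mean of $\langle M-c,S'_u\rangle$ is

$$K(1-c)\Big[\Big(1-\frac{1-\beta}n\Big)^u-\Big(1-\frac{1-\beta}n-\frac\beta K\Big)^u\Big]=\Theta(\beta u).$$

Choose $\beta=O(\eta c)$ to make this mean $(1-\delta)g_u$. Then $p'\le2c$ and $\|p'-c\|\le\beta\sqrt K=O(\sqrt L)$.

Occupancy indicators are negatively correlated. So $|S'_u\cap M|$ has variance $O(\lambda)$ and $|S'_u|$ has variance $O(K)$. Thus whp $|S'_u|\sim nx_u$ and $\langle M-c,S'_u\rangle\sim(1-\delta)g_u$. By (2.2), the corresponding value of $nI$ is $(1-\delta)^2L(1+o(1))$.

Condition on the two cardinalities, and apply Lemma A.2 and (4.1). Whp the family $\mathcal C_{S'_u}$ has measure at least $1/Q$. Its mean $p\in\mathcal P$ then satisfies

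$$\bar q_u\langle p-c,\,1-X'_u/\bar q_u\rangle=\langle p-c,S'_u\rangle=(1-\delta+o(1))g_u .$$

Replacing $1-X'_u/\bar q_u$ by $V'_u$ changes the left side by $O(\|p-c\|\,\|p'-c\|)=O(\sqrt{DL})=o(D)$.

It remains to pass from $V'$ to $V$. Given $M$, couple $i_s$ and $i'_s$ maximally at each step. Apply Lemma A.1 with $k=1$, $\theta=\eta^{7/8}$ and

$$\xi_s(\omega)=\theta\,\big\langle\omega-c,\ (V'_{s+1}-V'_s)-(V_{s+1}-V_s)\big\rangle .$$

Separating the events $i_s\ne i'_s$ and $i_s=i'_s$ bounds the conditional variance by $O(\theta^2/K)\,\langle(\omega-c)^2,Y_s\rangle$, where

$$Y_s=|p_s-p'|+c\,|X_s-X'_s|+|q_{s+1}-q'_{s+1}| .$$

The first and last terms have norm $O(\sqrt D)$. For the middle term,

$$\mathbb E\|X_s-X'_s\|^2\le\sum_{t<s}\mathbb E\|p_t-p'\|_1/K=O(\sqrt{nD}).$$

Together these give $\mathbb E\|Y_s\|=O(\eta^{1/4}\sqrt\lambda)$. If $\mu\le Q\pi$ has mean $p$, then $\mathbb E_\mu(\omega-c)^2\le p+c$, a vector of norm $O(\sqrt\lambda)$. Hence

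$$\mathbb E\max_{p\in\mathcal P}\langle p-c,V'_u-V_u\rangle_+\le\frac{L+1}\theta+O(\theta\eta^{1/4}\lambda)=O(\eta^{1/8}D).$$

Markov's inequality completes the proof of (a).

**(b)** *For every $u$, $\mathbb E(\bar q_uH_u-G_u)_+=o(D)$.*

We have $G_u-\bar q_uH_u=\langle(p_u-c)(q_u-\bar q_u),V_u\rangle$, which vanishes for $u=0$. For $u>0$ put $t=u/K$, and let $\bar p\in\mathcal P$ be the average of $p_0,\dots,p_{u-1}$. Let $k=\lceil\eta^{-2/3}\rceil$. For $\omega\in\mathcal C^{2k}$, let $\bar M$ and $\bar M'$ be the averages of its first $k$ and last $k$ sets, and put

$$a(\omega)=(\bar M-c)\,(e^{-t\bar M'}-e^{-tc}).$$

Let $\mu\le Q^{2k}\pi^{2k}$ make the $2k$ sets independent, the first $k$ with mean $p_u$ and the others with mean $\bar p$. Coordinatewise,

$$|\mathbb E_\mu e^{-t\bar M'}-e^{-t\bar p}|=O(\bar p/k),\qquad|q_u-e^{-t\bar p}|=O(\bar p/K),\qquad|\bar q_u-e^{-tc}|=O(c/K).$$

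By (A.1) and the Cauchy–Schwarz inequality,

$$\big\|\mathbb E_\mu a-(p_u-c)(q_u-\bar q_u)\big\|_1=O\big(\sqrt{D\lambda}\,(1/k+1/K)\big)=o(D).$$

For fixed $\omega$, the martingale $\langle a(\omega),V_s\rangle$, $s\le u$, has bounded increments. Its total conditional variance is $O(\langle a(\omega)^2,\bar p\rangle)$. By independence,

$$\mathbb E_\mu a^2\le t^2\big((p_u-c)^2+p_u/k\big)\big((\bar p-c)^2+\bar p/k\big).$$

It follows that $\langle\mathbb E_\mu a^2,\bar p\rangle=O(D+\lambda/k^2)=O(D)$. Apply Lemma A.1 to $-\theta$ times the increments, with $\theta=\eta^{1/6}$. This gives

$$-\langle\mathbb E_\mu a,V_u\rangle\le(2kL+\Gamma)/\theta+O(\theta D).$$

The right side has mean $O(\eta^{1/6}D)$, which proves (b).

**(c)** *The overflow.*

For a fixed $p\in\mathcal P$ we have $H_u\ge\langle p-c,V_u\rangle$, and the right side has second moment $O(D)$. Together with (a) and (b), this gives

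$$\mathbb E(-G_u)_+=o(D)\ \text{ for all }u,\qquad\mathbb E((1-2\delta)g_u-G_u)_+=o(D)\ \text{ for }u\ge\delta K.\tag{A.2}$$

The sum $U_u=\sum_i(X_u-q_u)(i)$ satisfies

$$U_{u+1}=(1-1/n)U_u+G_u/K+\varepsilon_u,$$

where $\varepsilon_u$ is the indicator of a repeat minus its conditional probability.

Apply Lemma A.1 with $\xi_s(\omega)=\omega(i_s)$ and $w_s(\omega)=(e-1)\langle\omega,p_s\rangle/K$. By (A.1) it gives $\mathbb E\langle p_u,S_u\rangle=O(\lambda)$. So the martingale differences $\varepsilon_u$ contribute to $U_\tau$ a term of variance $O(\lambda)=o(D^2)$.

The weight of $G_u/K$ in $U_\tau$ is $\bar q_\tau/\bar q_{u+1}$. Using $x_{u+1}-x_u=(1-x_u)/n$ and Lemma 2.2(1), we find

$$\sum_{u<\tau}\frac{\bar q_\tau}{\bar q_{u+1}}\,\frac{g_u}K\sim(1-c)D .$$

The terms with $u<\delta K$ sum to at most an absolute constant times $\delta D$. By (A.2), there is an absolute constant $C$ with

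$$\mathbb E\big((1-C\delta)(1-c)D-U_\tau\big)_+=o(D).$$

Finally, the arithmetic-geometric mean inequality and $\ln(1-x)\ge-x-x^2$ for $0\le x\le\frac12$ give

$$\sum_iq_\tau(i)\ge ne^{-\tau/n}-O(1)\ge n-K-(1-c)(\tau-KT_0)-O(1).$$

Since $|S_\tau|=n-\sum_iq_\tau(i)-U_\tau$, the overflow at length $\lfloor KT_0+(1-C\delta)D\rfloor$ is $o(D)$.

### Case 2

Here $L$, $D$ and $\lambda$ have the same order, and members of $\mathcal P$ need not be close to the constant vector $c$. We first find another center. The conditioning on sample elements below is adapted from the pinning and correlation rounding methods of [8] and [12].

**(a)** *The center and the plan.*

Write $p(\mathcal B)$ for the mean of a family $\mathcal B$. Among the families $\mathcal B\subseteq\mathcal C$ with $\pi(\mathcal B)\ge1/Q$, choose one maximizing $\|p(\mathcal B)\|^2+A\ln\pi(\mathcal B)$. For a large enough constant $A$, comparison with $\mathcal C$ and (A.1) give $\pi(\mathcal B)\ge e^{-\delta L}$.

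Let $b=p(\mathcal B)$, let $\pi_0$ be uniform on $\mathcal B$, and take $M\sim\pi_0$. Suppose that, given some observation $F$, the set $M$ is uniform on a subfamily $\mathcal B_F$. By maximality,

$$\mathbb E\|p(\mathcal B_F)-b\|^2=\mathbb E\|p(\mathcal B_F)\|^2-\|b\|^2\le A\,\mathbb E\ln\frac1{\pi_0(\mathcal B_F)}+K\Pr[\pi_0(\mathcal B_F)<e^{-L/2}].\tag{A.3}$$

Put $k=\lceil\sqrt c\,L\rceil$, $\varepsilon=k\ln(1/c)/L$ and $\kappa=\varepsilon^{-1/6}$. Then $\sqrt c\le\varepsilon\to0$.

Let $W_1,\dots,W_k$ be independent uniform elements of $M$, which we call *samples*. An outcome $F$ of the first $t$ samples has probability $\pi_0(\mathcal B_F)/K^t$, and there are $n^t$ outcomes. So the expectation on the right of (A.3) is at most $t\ln(1/c)$, and the probability there is at most $c^{-t}e^{-L/2}$. The right side is $O(\varepsilon\lambda)$, and hence

$$\mathbb E\big\|\mathbb E[M\mid W_1,\dots,W_t]-b\big\|_1=O(K\sqrt\varepsilon),\qquad t\le k.\tag{A.4}$$

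Let $\nu$ be the probability distribution proportional to $b$ on $\{i:b_i\le\kappa c\}$. The discarded entries of $b$ sum to at most $\|b\|^2/(\kappa c)=O(K/\kappa)$. Therefore

$$\nu\le2\kappa/n,\qquad K\nu\le(1+O(1/\kappa))\,b,\qquad\mathbb E\,\nu(M)=\langle\nu,b\rangle\ge(1-o(1))c ,$$

the last by Cauchy–Schwarz.

Call $M$ *good* if $\nu(M)\ge(1-\delta)c$. Let $F$ record whether $M$ is good. Then (A.3) gives $\mathbb E\langle\nu,p(\mathcal B_F)-b\rangle^2=O(\|\nu\|^2)=O(c^2/\lambda)$. So $M$ is good whp.

Define

$$\mathcal P'=\{p\in\mathcal P:\|(K\nu-p)_+\|^2\le\lambda/\kappa\}.$$

We have $\|(K\nu-p)_+\|^2\le O(\lambda/\kappa^2)+2\kappa c\|p-b\|_1$. So $\mathcal P'$ contains every $p\in\mathcal P$ with $\|p-b\|_1\le K/(4\kappa^2)$, and in particular contains $b$.

*The plan* chooses $p_u\in\mathcal P'$ to maximize $\langle p,S_u\rangle$.

**(b)** *A planted sequence.*

Fix $u=xK$ with $\delta\le x\le1$. Put $\nu_M=(1-\beta)\nu+\beta\,\nu(\cdot\mid M)$ if $M$ is good, and $\nu_M=\nu$ otherwise. Given $M$, let $Y=(i'_0,\dots,i'_{u-1})$ be independent draws from $\nu_M$, independent of the samples. Let $S'$ be the set drawn.

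For good $M$ with $\nu(M)=\sigma$, the divergence $\mathrm{KL}(\nu_M\|\nu)$ equals that of a coin of bias $\sigma+\beta(1-\sigma)$ from a coin of bias $\sigma$. By data processing it is nonincreasing in $\sigma$. Choose $\beta$ so that it equals $(1-3\delta)L/u$ at $\sigma=(1-\delta)c$.

Then $\beta=O(c)$. For good $M$, the expected number of draws in $M$ is at least

$$(1-o(1))\,\lambda\,\varphi_{(1-3\delta)\ell}((1-\delta)x)\ge(1-3\delta-o(1))\,\lambda\varphi_\ell(x).$$

The expected number of coinciding pairs of draws in $M$ is $O(K^3\kappa^2/n^2)=o(\lambda)$. Hence

$$|M\cap S'|\ge(1-4\delta)\lambda\varphi_\ell(x)\quad\text{whp}.\tag{A.5}$$

**(c)** *Observe any prefix of $Y$, with or without the $k$ samples. With probability $1-e^{-\Omega(L)}$, the conditional mean of $M$ is within $\ell_1$-distance $1$ of $\mathcal P$.*

Let $\Lambda(M)$ be the likelihood ratio of the observation, relative to uniform samples from $N$ and draws from $\nu$. The samples contribute at most $k\ln(1/c)=o(L)$ to $\ln\Lambda(M)$. Given $M$, the draws contribute independent bounded terms. Each has second moment $O(c)$, and their total mean is at most $(1-3\delta)L$.

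By Bernstein's inequality, $\ln\Lambda(M)\le(1-\frac52\delta)L$ with probability $1-e^{-\Omega(L)}$. The likelihood ratio of the observation alone is $\mathbb E_{\pi_0}\Lambda$. It falls below $e^{-\delta L/2}$ with probability at most $e^{-\delta L/2}$. Outside these two events, the posterior probability of the true $M$ is at most $e^{(1-\delta)L}\pi(M)\le Q\pi(M)/2$.

Now use Markov's inequality and $L/\ln n\to\infty$. With probability $1-e^{-\Omega(L)}$, the posterior gives mass at most $1/(2K)$ to the sets on which it exceeds $Q\pi/2$. Conditioning on the remaining sets proves (c).

**(d)** *The vector $\hat p=\mathbb E[M\mid Y]$ satisfies $\mathbb E\|\hat p-b\|_1=o(K/\kappa^2)$.*

Condition on the samples and a prefix of $Y$, and let $\tilde p$ be the conditional mean of $M$. By (c) and (A.1), $\mathbb E\|\tilde p\|^2=O(\lambda)$.

The next draw has law $(1-\beta)\nu+\beta\nu'$, where $\nu'$ is a distribution with $\nu'\le\nu\,(1+2\tilde p/c)$. Its expected $\chi^2$-divergence from $\nu$ is at most

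$$\beta^2\,\mathbb E\sum_i\nu(i)(1+2\tilde p_i/c)^2=O(c^2+\kappa\lambda/n)=O(\kappa c^2).$$

Write $\mathcal I$ for mutual information. The chain rule over the draws gives $\mathcal I(W_1,\dots,W_k;Y)=O(\kappa c\lambda)$. The chain rule over the samples then gives some $t<k$ with

$$\mathcal I(W_{t+1};Y\mid W_1,\dots,W_t)=O(\kappa\sqrt c).$$

The conditional law of $W_{t+1}$ is the conditional mean of $M$ divided by $K$. Pinsker's inequality and (A.4) therefore give

$$\mathbb E\big\|\mathbb E[M\mid Y,W_1,\dots,W_t]-b\big\|_1=O(K\sqrt{\kappa\varepsilon})=o(K/\kappa^2).$$

Averaging over the samples proves (d).

**(e)** *Transfer to the plan.*

We have $\langle\hat p,S'\rangle=\mathbb E[\,|M\cap S'|\mid Y]$. By (A.5), (c) and (d), whp some $p\in\mathcal P'$ satisfies $\langle p,S'\rangle\ge(1-4\delta-o(1))\lambda\varphi_\ell(x)$.

Given $M$, couple each $i'_s$ maximally with the draw $i_s$ of the plan. Since $p_s\in\mathcal P'$, and $\|\nu(\cdot\mid M)\|^2=O(\kappa/K)$ for good $M$,

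$$\|(K\nu_M-p_s)_+\|\le\sqrt{\lambda/\kappa}+O(\beta\sqrt{\kappa K})=O(\sqrt{\lambda/\kappa}).$$

Apply Lemma A.1 with $\theta=\frac12\ln\kappa$ and

$$\xi_s(\omega)=\theta\,\omega(i'_s)\,\mathbf 1[i'_s\ne i_s],\qquad w_s(\omega)=e^\theta\langle\omega,(K\nu_M-p_s)_+\rangle/K .$$

With (A.1) this gives $\mathbb E\max_{p\in\mathcal P}\langle p,S'\setminus S_u\rangle=O(\lambda/\ln\kappa)=o(\lambda)$. Therefore whp

$$\langle p_u,S_u\rangle\ge(1-5\delta)\lambda\varphi_\ell(u/K).$$

This holds uniformly for $\delta K\le u\le K$, so whp it holds at all but $o(K)$ of these steps. Whp there are then at least $R=\lfloor(1-6\delta)\lambda\int_\delta^1\varphi_\ell\rfloor$ repeats. At length $K+R$, the excess $(|S_\tau|-K)_+$ is zero whp and is always $O(D)$. By Lemma 2.2(2), this length is at least $KT_0+(1-C\delta)D$, with $C$ depending only on $\ell$.

### Case 3

*The plan* maintains a subfamily, initially $\mathcal C$, and draws from its mean $p$. It begins with $t_0=\lfloor(1-\delta)m\rfloor$ batches of $B=\lceil\delta K/m\rceil$ draws. For large $n$ these use at most $2\delta K$ draws.

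Let $S$ be the set drawn before a batch. If $\langle p,S\rangle\ge m$, the subfamily is never changed again. Otherwise, consider the members that contain an element of the batch outside $S$. If they form at least a fraction $\delta^2Bc$ of the subfamily, the batch *succeeds* and only they are retained. After the last batch the subfamily stays fixed.

The measure of the subfamily is always at least $(\delta^3\lambda/m)^{t_0}$. This is at least $1/Q$ for large $n$, because $m/\lambda\to\infty$. So the rule is a plan.

To bound the probability of failure, choose $M$ uniformly from the current subfamily. Put a uniform element of $M$ at a random position of the batch, and draw the other positions from $p/K$. Relative to independent choices of $M$ and the batch, this experiment has density

$$\Lambda=\frac1B\sum_{s\text{ in the batch}}\frac{M(i_s)}{p(i_s)} .$$

The average of $\Lambda$ over $M$ is one, so the batch has the correct law. In this experiment $\mathbb E\Lambda\le1+1/(Bc)\le2/(Bc)$. Failure implies one of three events.

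- The planted element lies in $S$. This has probability less than $m/K=o(1)$.
- We have $\Lambda>2/(\delta Bc)$. This has probability at most $\delta$.
- We have $\Lambda\le2/(\delta Bc)$, and $M$ is among the members meeting the batch outside $S$, which form a fraction less than $\delta^2Bc$. Integrating $\Lambda$ over this event bounds its probability by $2\delta$.

So, until the subfamily is frozen, each batch succeeds with conditional probability at least $1-4\delta$. After $t$ successes, every retained member contains at least $t$ drawn elements. Whp, therefore, $\langle p,S\rangle\ge(1-6\delta)m$ after the last batch.

Each of the next $\lfloor(1-2\delta)K\rfloor$ draws is then a repeat with probability at least $(1-6\delta)m/K$. At length $K+\lfloor(1-9\delta)m\rfloor$, the excess is zero whp and is always at most $m$. Lemma 2.2(3) completes this case.

### Case 4

Let $u_1=\lfloor-K\ln(1-\zeta')\rfloor$. For $u\le u_1$, *the plan* uses the mean of $\mathcal C_u=\{M\in\mathcal C:M\supseteq S_u\}$. Afterwards it keeps $p_{u_1}$. If $\pi(\mathcal C_u)$ ever falls below $1/Q$, it continues arbitrarily.

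Without this last proviso, the first $u_1$ draws are distributed as independent uniform elements of a single $M\sim\pi$. So whp $s=|S_{u_1}|=(\zeta'+o(1))K$. Lemma A.2 with $a=s$ gives, whp,

$$\pi(\mathcal C_{u_1})\ge\binom Ks\Big/\Big(n\binom ns\Big)\ge\frac{(c/e)^s}n\ge\frac1Q .$$

The last step uses $L\ge(\min(\zeta,1)-o(1))K\ln(1/c)$ and $\ln n=o(L)$. The families $\mathcal C_u$ decrease, so whp the proviso is never used.

Each of the last $K$ draws is then a repeat with probability at least $s/K$. Hence $|S_{u_1+K}|\le K+o(K)$ whp, and the overflow is $o(K)$. ∎
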